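\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\Var}{\mathit{Var}}
\newcommand{\In}{\mathit{In}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\sz}[1]{\lVert #1\rVert}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\suc}{\mathtt{s}}

\title{Derivation Lengths and Circular Dataflow in\\
Quasi Recurrent Single-Producer Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bossi, Etalle and Rossi proved that nicely-moded quasi recurrent
programs have only finite input-consuming derivations from nicely-moded
queries. We weaken the hypothesis of this theorem and strengthen its
conclusion.

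We consider \emph{single-producer} programs and queries, obtained by
dropping the left-to-right condition from nice-modedness. For these we
determine exactly which dataflow graphs guarantee that every quasi
recurrent program conforming to them terminates, under a natural
extension of input-consuming derivations to circular calls. The
condition is decidable and EXPTIME-complete. When it holds, we bound the
length of derivations in terms of the level mapping and the nesting
depth of recursion. For term-size level mappings the bound is optimal up
to a constant factor in its number of iterations, already on
simply-moded programs.
\end{abstract}

\section{Introduction}

Dynamic scheduling allows a call to receive data that it will itself
compute later. The following program \texttt{ALIGN}, in the style of
Bird's circular programs \cite{Bir84}, pads all rows of a table to the
length of the longest one in a single traversal. Its auxiliary
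predicates are given in Section~\ref{sec:app}.
\begin{verbatim}
   mode align(In,Out).     mode rows(In,In,Out,Out).

   align(T,T1) <- rows(T,W,T1,W).
   rows([],W,[],0).
   rows([R|Rs],W,[R1|Rs1],M) <- len(R,L), rows(Rs,W,Rs1,M1),
                                max(L,M1,M), pad(W,R,R1).
\end{verbatim}
The width \texttt{W} is both an output and an input of the same call,
and it controls the recursion of \texttt{pad}. This circularity is
harmless. Others are not, as Naish observed \cite{Nai92}. Take the usual
program \texttt{APPEND} in the mode \texttt{app(In,In,Out)}. The query
\begin{verbatim}
   app([1|As],[],Bs), app(Bs,[],As)
\end{verbatim}
has an infinite derivation which is \emph{input-consuming}: no step
instantiates the input of its selected atom \cite[Example~4.4]{PRS02}.

Both programs are \emph{quasi recurrent}, that is, a measure of the
input decreases at each recursive call. Extending work of Smaus
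\cite{Sma99}, Bossi, Etalle and Rossi \cite{BER02} showed that quasi
recurrency makes all input-consuming derivations finite if program and
query are \emph{nicely-moded}. That hypothesis excludes both examples.
So does the later characterization of termination for simply-moded
programs \cite{BERS04}. We ask two questions. For which dataflow is
quasi recurrency enough? And how long can derivations then be?

\subsection*{Contributions of this paper}

We answer both questions for \emph{single-producer} programs and
queries, whose body outputs are linear and disjoint from the head
inputs. We use \emph{weakly input-consuming} derivations. They include
the input-consuming ones, and they coincide with them in the
nicely-moded case.

We define \emph{feedback-freeness}, a condition on the sharing of
variables between argument positions. It holds for all nicely-moded
programs and queries, and also for \texttt{ALIGN}. If a quasi recurrent
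program and a query $Q$ with $\ell$ atoms satisfy it, then derivations
have length at most
\[
F_r^{\,c\ell}(\sz{Q})
\]
(Theorem~\ref{thm:bound}). Here $\sz{Q}$ is the size of $Q$, $r$ is the
nesting depth of recursion, $F_r$ is the $r$-th function of a
fast-growing hierarchy built on the level mapping, and the exponent
denotes iteration. To our knowledge no such bound was known even for
simply-moded programs. For term-size level mappings there are
derivations of length at least $F_r^{\,\ell-1}(\sz{Q})$
(Theorem~\ref{thm:lower}). Termination persists when the program is
placed on top of a nicely-moded input terminating module, provided
feedback-freeness holds with the module treated as a black box
(Theorem~\ref{thm:modular}).

The condition cannot be weakened by inspecting dataflow alone. Whenever
it fails, some quasi recurrent program and query that use only the given
dataflow have an infinite weakly input-consuming derivation. This
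derivation becomes input-consuming if outputs are bound in clause bodies
(Theorem~\ref{thm:exact}). Finally, the condition is EXPTIME-complete,
and it is decidable in polynomial time for clauses with boundedly many
atoms and arguments (Theorem~\ref{thm:decide}).

Section~\ref{sec:prel} fixes notation and Section~\ref{sec:flow} defines
feedback. The left switching lemma used in \cite{BER02} fails for
circular programs, and Section~\ref{sec:local} proves a locality lemma
that takes its place. Sections~\ref{sec:term} and~\ref{sec:nec} treat
sufficiency and necessity. Section~\ref{sec:app} gives examples, and
Section~\ref{sec:concl} discusses related work.

\section{Preliminaries}\label{sec:prel}

\subsection{Terms, Modes and Derivations}

We use the standard theory of unification and SLD-resolution
\cite{Apt97}. A program is finite, and comes with a finite set of
function and predicate symbols in which its queries are written. The
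\emph{size} $\sz{o}$ of a syntactic object is its number of symbol
occurrences, variables included. The object is \emph{linear} if no
variable occurs twice in it. Derivations that differ only by renaming
are identified.

Each argument position of a predicate is either input or output. In
$p(\bs,\bt)$, the inputs are $\bs$ and the outputs are $\bt$. We also
write $\In(\cdot)$ and $\Out(\cdot)$ for these sequences. A clause
\[
H\leftarrow p_1(\bs_1,\bt_1),\ldots,p_n(\bs_n,\bt_n)
\]
is \emph{nicely-moded} if
\begin{itemize}
\item[(N1)] $\bt_1,\ldots,\bt_n$ is linear and shares no variable with
$\In(H)$, and
\item[(N2)] $\bs_i$ shares no variable with $\bt_j$ for $i\le j$.
\end{itemize}
It is \emph{simply-moded} if moreover the $\bt_i$ consist of variables.
A query is treated as a clause whose head is a fresh predicate without
arguments. A program has one of these properties if all its clauses do.

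A step with selected atom $p(\bs,\bt)$ and mgu $\theta$ is
\emph{input-consuming} if $\bs\theta=\bs$. Such a step takes a
nicely-moded query and clause to a nicely-moded resolvent
\cite[Lemma~8]{BER02}. A program is \emph{input terminating} if it has
no infinite input-consuming derivation from a nicely-moded query.

\subsection{Quasi Recurrency}

Write $p\sqsupseteq q$ if $q$ is reachable from $p$ in the call graph of
the program in zero or more steps. Write $p\simeq q$ if this holds in
both directions, and $p\sqsupset q$ if it holds only in the first. A
body atom is a \emph{recursive call} if its predicate is
$\simeq$-equivalent to that of the head, and the head predicate is then
\emph{recursive}. The \emph{rank} of $p$ is the largest $k$ for which
there are recursive predicates $p_1,\ldots,p_k$ with
$p\sqsupseteq p_1\sqsupset\cdots\sqsupset p_k$. The rank of a program is
the largest rank of its predicates.

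For each predicate, some of its input positions are declared
\emph{measured}. Let $m(A)$ be the tuple of measured arguments of the
atom $A$.

\begin{definition}[Quasi Recurrency]
A \emph{level mapping} assigns to each atom $A$, ground or not, a
natural number $|A|$ which is invariant under renaming and depends only
on the predicate of $A$ and on $m(A)$. A program is \emph{quasi
recurrent} if, for some level mapping, $|H\theta|>|B\theta|$ whenever
$B$ is a recursive call in a clause with head $H$ and $\theta$ is a
substitution.
\end{definition}

If all input positions are measured, this is the definition of
\cite{BER02}. A \emph{gauge} is a nondecreasing function $g$ such that
$|A|\le g(\sz{m(A)})$ for all $A$. Every level mapping has a gauge,
because there are finitely many terms of each size up to renaming. For
term size or list length one can take $g(x)=x$. Given $g$, put
\[
F_1(x)=\max\{g(x),2^x\},\qquad F_{k+1}(x)=F_k^{\,x}(x)\qquad(x\ge1),
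\]
where $F^j$ is the $j$-fold iterate of $F$. These functions are
nondecreasing, and $F_{k+1}(x)\ge F_k(x)\ge 2x$.

\section{Modes and Dataflow}\label{sec:flow}

\subsection{Weakly Input-Consuming Derivations}

The query \texttt{app([1|X],[],X)} loops under the usual delay
declaration, which waits for a non-variable first argument. Yet it has
no input-consuming step, because writing its output instantiates its
input. The following notion admits such steps.

\begin{definition}[Weakly Input-Consuming]
Consider a step that resolves $p(\bs,\bt)$ against the head $H$, and let
$\bt'$ be a variant of $\bt$ with fresh variables. The step is
\emph{weakly input-consuming}, or \emph{weak}, if $p(\bs,\bt')$ and $H$
have a unifier that leaves $\bs$ unchanged. A derivation is weak if all
its steps are.
\end{definition}

An input-consuming step is weak: extend its mgu $\theta$ by mapping the
copy of each variable $y$ of $\bt$ to $y\theta$. If $\bs$ and $\bt$
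share no variable, a weak step has a unifier fixing $\bs$, and hence an
mgu fixing $\bs$. Thus the two kinds of derivation coincide for
nicely-moded programs and queries.

\subsection{Single-Producer Programs}

\begin{definition}[Single-Producer]
A clause, query or program is \emph{single-producer} if it satisfies
(N1).
\end{definition}

We divide the argument positions of an atom into \emph{ports}. The
measured positions together form one input port, the \emph{measured
port}, which may be empty. Every other position is a port by itself. The
fictitious head of a query has no ports.

The \emph{sources} of a clause are the input ports of its head and the
output ports of its body atoms. Its other ports are \emph{sinks}. There
is an \emph{arc} from a source to a sink if they share a variable. A
body atom is \emph{threaded} if there is an arc from the measured port
of the head to its own measured port.

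A \emph{skeleton} of $(P,Q)$ is a finite tree of the following kind. The
root carries $Q$ and has one child for each atom of $Q$. Every other
node has the predicate and the ports of the atom it stands for. It is
either an \emph{open} leaf, or it is \emph{expanded}: it carries a
clause of $P$ for its predicate and has one child for each body atom. No
unifiability is required. To \emph{prune} at a node is to delete its
proper descendants and make it open.

The arcs of the clauses in a skeleton form a directed graph on its
ports, as in the dependency graph of an attribute grammar
\cite{Knu68,DM85}. The output ports of open nodes have no incoming arcs.
Every other port is a sink in exactly one clause of the skeleton. We
write $m(u)$ for the measured port of the node $u$. Reachability is
reflexive. A set $C$ of nodes \emph{feeds} a port if that port is
reachable from an output port of a node in $C$.

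\subsection{Feedback}

\begin{definition}[Feedback-Free]
Let $N\ge1$. An \emph{$N$-loop} of $(P,Q)$ is a skeleton together with a
nonempty set $C$ of open nodes such that each $v\in C$ ends a downward
path $u_0,\ldots,u_N=v$ for which
\begin{itemize}
\item $u_1,\ldots,u_N$ stand for threaded atoms, and
\item $C$ feeds $m(u_0)$.
\end{itemize}
The pair $(P,Q)$ is \emph{feedback-free} if it has no $N$-loop for some
$N$.
\end{definition}

In an $N$-loop, $C$ feeds all the ports $m(u_i)$, and in particular
$m(v)$. Informally, a loop is a group of long unfinished recursions,
each of which can receive more measured input from the group.

\begin{lemma}\label{lem:nice}
If $P$ and $Q$ are nicely-moded, possibly after permuting body atoms,
then $(P,Q)$ has no $1$-loop.
\end{lemma}
\begin{proof}
Traverse a skeleton depth-first in the nicely-moded order. List the
input ports of a node on entering it, and its output ports on leaving
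it. By (N2) all arcs point forward. So a set of open nodes cannot feed
the measured port of its first member.
\end{proof}

\section{The Locality Lemma}\label{sec:local}

In this section the program $P$ and the query $Q$ are single-producer.
We show that the final content of a port is bounded in terms of the part
of the computation that can reach it. Some care is needed, because
non-variable output arguments also pass information from caller to
callee.

\begin{lemma}\label{lem:step}
Let $p(\bs,\bt)$, with $\bt$ linear, be resolved in a weak step with the
single-producer clause $H\leftarrow\bB$. Let $Z$ be the set of variables
of the clause that are not in $\In(H)$. Up to renaming, the step
consists of two phases.
\begin{enumerate}
\item A substitution $\tau$ with $\In(H)\tau=\bs$ is applied to the
clause. The terms $z\tau$, for $z\in Z$, are linear and pairwise
variable disjoint, they contain only new variables, and
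$\sum_{z\in Z}(\sz{z\tau}-1)\le\sz{\bt}$. The sequence $\Out(H)\tau$
arises from $\bt$ by replacing each variable $y$ with some term $r_y$.
\item The variables $y$ of $\bt$ are treated in turn. If the current
instance of $r_y$ is $y$, nothing happens. Otherwise $y$ is replaced
everywhere by that instance.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bt'$ be a fresh variant of $\bt$, with $y'$ the copy of $y$. We
can compute the mgu by solving $\bs=\In(H)$, then $\bt'=\Out(H)$, and
then the equations $y=y'$. As the step is weak, the first system is
solved by a matcher $\sigma$ with $\In(H)\sigma=\bs$.

Decompose $\bt'=\Out(H)\sigma$ until the right side is a variable of $Z$
or, failing that, the left side is a variable. Since the step is weak,
we meet no clash and no equation between a non-variable term and a
variable of $\bs$. We obtain equations $e=z$ with $z\in Z$, and
equations $y'=r$. Their left sides lie at disjoint positions of $\bt'$,
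so they are linear and pairwise variable disjoint.

The most general common instance of the terms equated with one $z$ is
their superposition as trees. It is linear, its variables can be chosen
among theirs, and its size is at most the sum of their sizes. Let
$z\tau$ be this term, or $z$ itself if there is no such equation. Let
$\tau$ agree with $\sigma$ on $\In(H)$. Each equation $y'=r$ merely
binds $y'$, which occurs nowhere else. Let $r_y$ be the resulting value
of $y'$, for every $y\in\Var(\bt)$. This gives phase~1.

The remaining equations $y=r_y$ are solvable, and their left sides are
distinct variables. Eliminating these variables is phase~2.
\end{proof}

A finite partial derivation determines a skeleton, whose open nodes are
the atoms of the current query. We keep the resolved atoms and apply all
later bindings to them, so that each port \emph{holds} a term or a tuple
of terms. In phase~1 of a step at $w$, we put $\Out(H)\tau$ at the
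output ports of $w$ and $\bB\tau$ at its children. At the end, every
expanded node forms with its children an instance of its clause.

\begin{lemma}\label{lem:flow}
The following hold throughout a weak derivation of $P\cup\{Q\}$.
\begin{itemize}
\item[(i)] The outputs of the open nodes form a linear sequence. The
outputs of a node do not change while it is open, and at depth $d$ they
have size at most $\sz{Q}+d\sz{P}$.
\item[(ii)] If $y$ stands at the output port $o$ of an open node, then,
until it is treated in phase~2, it occurs only at ports reachable
from~$o$.
\item[(iii)] The new variables of a step at $w$ first appear at output
ports of $w$ or at ports of its children. Apart from this, a step puts a
variable into a port only by copying it from a port that reaches it.
\end{itemize}
\end{lemma}
\begin{proof}
Initially (i) and (ii) hold by (N1) and the definition of arcs. Consider
a step at $w$. By (i), Lemma~\ref{lem:step} applies. Of the variables
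already present, only those of $\bt$ are bound, so the outputs of the
other open nodes are unchanged. By (N1), $\Out(\bB)$ is linear and its
variables lie in $Z$. Hence $\Out(\bB)\tau$ is linear, contains only new
variables, and has size at most $\sz{\bt}+\sz{P}$. This proves (i).

In phase~1 an old variable enters a port only through a variable of
$\In(H)$. By (N1) that port is a sink, so the copying follows an arc. A
new variable belongs to a single term $z\tau$. If it stands at an output
port of a child, that port is the only source containing $z$, and it has
an arc to every sink containing $z$. So (ii) and (iii) hold after
phase~1.

In phase~2, let $y$ come from the output port $o$ of $w$. The current
instance of $r_y$ is a subterm of the term at $o$, and by (ii) it is
copied only to ports reachable from $o$. This gives (iii) and
preserves~(ii).
\end{proof}

\begin{lemma}[Locality]\label{lem:local}
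Let $T$ be the skeleton of a finite partial weak derivation of
$P\cup\{Q\}$. Let $T'$ result from pruning $T$ at a set $C$ of non-root
nodes, none below another. Let $a$ be a port of $T'$ which $C$ does not
feed in $T'$. Then $C$ does not feed $a$ in $T$, and the final content
of $a$ has size at most $2^{2^{cx^2}}$. Here $x$ is $\sz{Q}$ plus the
number of nodes of $T'$, and $c$ depends only on $P$.
\end{lemma}
\begin{proof}
Let $K$ be the set of ports that reach $a$ in $T$. If a port of $T'$ is
not an output port of a node in $C$, all its incoming arcs in $T$ belong
to $T'$. Following paths backward from $a$, we see that $K$ lies in $T'$
and contains no output port of a node in $C$. This is the first
assertion. By Lemma~\ref{lem:flow}(ii), it also follows that steps at or
below nodes of $C$ change no port of $K$.

There are at most $x$ other steps. In each of them the selected atom has
outputs of size $O(x)$, by Lemma~\ref{lem:flow}(i). Let $S$ bound the
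sizes of the current contents of the ports in $K$. We start with $S$ a
sufficiently large multiple of $x$.

A term put into $K$ in phase~1 is an instance of a term of the clause.
Each of its variables is replaced either by some $z\tau$, of size
$O(x)$, or by a subterm held at a port with an arc into $K$. That port
lies in $K$ too. So the new term has size $O(S+x)\le S^2$.

A replacement in phase~2 affects $K$ only if the variable comes from an
output port in $K$. The replacing term then has size at most $S$, so
again all sizes are at most $S^2$. In total the bound is squared
$O(x^2)$ times.
\end{proof}

\section{Termination}\label{sec:term}

\subsection{The Length of Derivations}

\begin{theorem}\label{thm:bound}
Let $N,r\ge1$. Let $P$ be a single-producer program of rank at most $r$,
quasi recurrent for a level mapping with gauge $g$. Then there is a
constant $c$ with the following property. If $Q$ is a single-producer
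query with $\ell\ge1$ atoms and $(P,Q)$ has no $N$-loop, then every weak
derivation of $P\cup\{Q\}$ has length at most $F_r^{\,c\ell}(\sz{Q})$.
\end{theorem}

By Lemma~\ref{lem:nice}, the case $N=1$ contains
\cite[Theorem~20]{BER02}. Theorem~\ref{thm:exact} will show that a
single $N$, and hence a single $c$, serves all $Q$ for which $(P,Q)$ is
feedback-free. If $g$ is primitive recursive, so is the bound.

\begin{proof}
Fix a finite partial weak derivation with skeleton $T$. It suffices to
bound the number of nodes of $T$. We uncover $T$ one recursion at a
time, always choosing a recursion whose measured input does not depend
on the part still hidden. Write $|u|$ for the level of the final atom at
$u$. Constants may depend on $P$, the level mapping, $N$ and $r$.

\medskip\noindent\emph{Components and gates.}
An \emph{entry} is a node whose predicate is recursive but which is not
a recursive call. Its rank is that of its predicate. The
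\emph{component} of an entry $u$ consists of $u$ and the nodes reached
from it through recursive calls. Levels decrease strictly down a
component, so its height is at most $|u|$.

Let $\kappa$ bound the levels of the clause heads of $P$. A recursive
call $B$ that is not threaded always has level below $\kappa$. Indeed,
let $H$ be its head, and given $\theta$, let $\theta'$ be the
restriction of $\theta$ to $\Var(m(B))$. Then
\[
|B\theta|=|B\theta'|<|H\theta'|=|H|\le\kappa .
\]
A \emph{gate} of $u$ is a node of its component which lies $N$ edges
below $u$ and has level at least $\kappa$. Thus all nodes after $u$ on
the path to a gate are threaded.

Let $D$ be a set of entries, called \emph{released}. Let $T_D$ result
from pruning $T$ at the gates of all unreleased entries, and let $C_D$
be the set of those gates that remain in $T_D$. Let $x_D$ be $\sz{Q}$
plus the number of nodes of $T_D$.

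In $T_D$, an unreleased component has height at most $N+\kappa$. A
downward path never returns to a $\simeq$-class that it has left.
Therefore:
\begin{itemize}
\item[$(*)$] A subtree of $T_D$ has $O(1)$ nodes if it contains no
released entry and its top node is neither the root nor a recursive
call.
\end{itemize}
In particular $T_\emptyset$ has $O(\ell)$ nodes.

\medskip\noindent\emph{One release.}
Start with $D=\emptyset$. If $C_D$ is empty, then $T_D=T$ and we stop.
Otherwise, since $(T_D,C_D)$ is not an $N$-loop, some gate in $C_D$
belongs to an entry $u$ such that $C_D$ does not feed $m(u)$ in $T_D$.
Add $u$ to $D$, obtaining $D'$. By the Locality Lemma,
\[
|u|\le g\bigl(2^{2^{O(x_D^2)}}\bigr).
\]
The component of $u$ has $2^{O(|u|+1)}$ nodes. Every other new node of
$T_{D'}$ lies in a new subtree attached to this component, and $(*)$
applies to these subtrees. Hence, for a constant $c_1$,
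\begin{equation}\label{eq:one}
x_{D'}\le F_1^{\,c_1}(x_D).
\end{equation}
Moreover, all new entries have smaller rank than $u$. Since $T$ is
finite, the process stops.

\medskip\noindent\emph{Counting.}
A \emph{$k$-run} is a sequence of consecutive releases in which all,
except possibly the first, have rank less than $k$. We claim that a
$k$-run increases $x_D$ from $x$ to at most $F_k^{\,c_k}(x)$, for a
constant $c_k$. For $k=1$ this is~\eqref{eq:one}.

Consider a $(k+1)$-run. After its first release the value is some
$x'\le F_1^{\,c_1}(x)$. The remaining releases have rank at most $k$, so
they uncover no entry of rank $k$. At most $x'$ of them therefore have
rank $k$, and they split into at most $x'+1$ $k$-runs. For a suitable
$c_{k+1}$, the final value is at most
\[
F_k^{\,c_k(x'+1)}(x')\le F_{k+1}\bigl(c_k(x'+1)\bigr)
\le F_{k+1}^{\,c_{k+1}}(x).
\]
This proves the claim.

No release uncovers an entry of rank $r$, so all such entries lie in
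$T_\emptyset$. The whole process thus consists of $O(\ell)$ $r$-runs. It
starts from $x_\emptyset=O(\sz{Q})$, and the theorem follows.
\end{proof}

\subsection{Optimality of the Bound}

\begin{theorem}\label{thm:lower}
For every $r\ge1$ there is a simply-moded quasi recurrent program of
rank $r$, with gauge $g(x)=x$, such that for every $\ell\ge1$ there are
arbitrarily large simply-moded queries $Q$ with $\ell$ atoms that have
an input-consuming derivation of length at least
$F_r^{\,\ell-1}(\sz{Q})$.
\end{theorem}
\begin{proof}
We use nested iteration, as in \cite{MR67}. In the following clauses
$1\le k<r$. The last argument of each predicate is its only output, and
the first is measured, by its size.
\[
\begin{array}{l}
e(0,Y,\suc(Y)).\\
e(\suc(X),Y,Z)\leftarrow e(X,Y,W),\ e(X,W,Z).\\
f_1(X,Y)\leftarrow e(X,0,Y).\\[1mm]
i_k(0,Y,Y).\\
i_k(\suc(X),Y,Z)\leftarrow i_k(X,Y,W),\ f_k(W,Z).\\
f_{k+1}(X,Y)\leftarrow i_k(X,X,Y).
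\end{array}
\]
This program is simply-moded and quasi recurrent, and has rank $r$. On
numerals, $e$ computes $y+2^x$. By induction $f_k$ computes $F_k$ on
positive numerals. For $n\ge3\ell$ let
\[
Q=f_r(\suc^n(0),Y_1),\ f_r(Y_1,Y_2),\ \ldots,\ f_r(Y_{\ell-1},Y_\ell).
\]
Its left-to-right derivation selects only atoms with ground inputs, so
it is input-consuming. The result $F_r^{\,\ell}(n)$ is also the result
of the last call of $f_1$, which uses the unit clause of $e$ that many
times. Finally, $F_r(n)\ge2n\ge n+3\ell=\sz{Q}$.
\end{proof}

\subsection{Modular Termination}

Suppose that $P$ \emph{extends} $R$, that is, no head predicate of $P$
occurs in $R$. Let all input positions of the predicates of $R$ be
measured. To describe $R$ as a black box, let $R^\circ$ have one clause
\[
q(\mathbf{x},\,l,\ldots,l)\leftarrow q(\mathbf{x},\mathbf{z})
\]
for each predicate $q$ of $R$. Here $\mathbf{x},\mathbf{z}$ are distinct
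variables and $l$ is the list of all of them.

\begin{theorem}\label{thm:modular}
Let $P$ extend $R$. Suppose that
\begin{itemize}
\item $R$ is nicely-moded and input terminating,
\item $P$ and $Q$ are single-producer, and $P$ is quasi recurrent,
\item $(P\cup R^\circ,Q)$ is feedback-free.
\end{itemize}
Then all weak derivations of $P\cup R\cup\{Q\}$ are finite.
\end{theorem}

The program $R^\circ$ is nicely-moded, so the third hypothesis holds
whenever $P$ and $Q$ are nicely-moded. This recovers the modular theorem
\cite[Theorem~24]{BER02} for nicely-moded $R$. Example~\ref{ex:two}
shows that this hypothesis on $R$ cannot be omitted.

In a skeleton of $(P\cup R,Q)$, a \emph{box} is a topmost node whose
predicate occurs in $R$. Only clauses of $R$ are used at or below a box.

\begin{lemma}\label{lem:replay}
Under the hypotheses of Theorem~\ref{thm:modular}, let $u$ be an
expanded box in the skeleton of a finite partial weak derivation, and
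suppose that $\{u\}$ does not feed $m(u)$. Let $q$ be the predicate of
$u$, $\bs^*$ its final input, and $\bt^*$ its output when it was
selected. Then $q(\bs^*,\bt^*)$ is nicely-moded, and the steps at and
below $u$ can be replayed as a partial input-consuming derivation from
it.
\end{lemma}
\begin{proof}
Consider the derivation from the selection of $u$ onward. Call the steps
at and below $u$ \emph{inner}. Call a variable inner if it is in $\bt^*$
or is new in an inner step. By Lemma~\ref{lem:flow}(i), phase~2 binds
only inner variables in inner steps, and no inner variable in other
steps.

Let $J$ consist of the ports of the proper descendants of $u$ and the
ports fed by $\{u\}$. This set is closed under arcs and does not contain
$m(u)$. By Lemma~\ref{lem:flow}(ii) and (iii), inner variables occur
only in $J$. So they never occur at $m(u)$, and $q(\bs^*,\bt^*)$ is
nicely-moded.

At any time, let $\mathbf{I}$ be the sequence of atoms at the open nodes
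of the subtree of $u$. Every non-inner variable of $\mathbf{I}$ occurs
at $m(u)$. This holds initially. An inner step leaves $m(u)$ unchanged
and adds only inner variables to $\mathbf{I}$. Any other step applies
the same bindings of non-inner variables to both.

Let $\eta$ map each variable currently at $m(u)$ to its final value. Its
domain and range contain no inner variable. Initially
$\mathbf{I}\eta=q(\bs^*,\bt^*)$. By the preceding paragraph, steps that
are not inner leave $\mathbf{I}\eta$ unchanged.

Let an inner step select $p(\bs,\bt)$. It leaves $\eta$ unchanged.
Inductively $\mathbf{I}\eta$ is nicely-moded, so $\bt$ shares no
variable with $\bs\eta$ or with $\bs$. The decomposition in the proof of
Lemma~\ref{lem:step} applies to $p(\bs\eta,\bt)$ in the same way, since
a variable of $\bs$ never faces a non-variable term there. It yields the
body $\bB\tau\eta$ and the bindings $y/r_y\eta$. This is an
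input-consuming step from the old $\mathbf{I}\eta$ to the new one, which
is therefore nicely-moded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:modular}]
Choose $N$ such that $(P\cup R^\circ,Q)$ has no $N$-loop. We repeat the
proof of Theorem~\ref{thm:bound} with these changes. Each box counts as
an entry of rank~1 and is its own only gate. Nodes below boxes are not
entries. The ranks of the other entries, computed in $P$, are increased
by one. Property $(*)$ still holds.

An entry to release again exists. Suppose instead that $C_D$ is nonempty
and feeds the measured ports of the entries of all its members. Replace
the subtree of each box of $T_D$ by a chain of $N$ applications of its
clause in $R^\circ$. In $C_D$, replace each box by the end of its chain.
The measured port of a box in $C_D$ has an incoming arc, so it is
nonempty and the chain is threaded. The outputs at the end of that chain
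reach all outputs of the box. A path through a released box enters at
its measured port and leaves at an output port, and $R^\circ$ has this
arc. We have obtained an $N$-loop, a contradiction.

Suppose the entry released is a box $u$. If $u$ is open in $T$, no node
is added. Otherwise Lemma~\ref{lem:replay} applies, by the first
assertion of the Locality Lemma. By Lemmas~\ref{lem:flow}(i)
and~\ref{lem:local}, the size of $q(\bs^*,\bt^*)$ is bounded by a
function of $x_D$. Up to renaming there are finitely many nicely-moded
atoms of bounded size. By K\"onig's Lemma, the input-consuming
derivations of each of them in $R$ have bounded length. So $x_{D'}$ is
bounded by a function of $x_D$ alone, and \eqref{eq:one} holds after
enlarging $g$. The counting argument now gives a bound that does not
depend on the derivation.
\end{proof}

\section{Termination: A Necessary Condition}\label{sec:nec}

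A particular program may have loops and still terminate, for instance
because some unification fails. We show that no weaker condition on its
arcs can guarantee termination.

\begin{definition}[Follower]
A single-producer pair $(P',Q')$ \emph{follows} $(P,Q)$ if there is a
map from its predicates to those of $(P,Q)$, preserving arities, modes
and measured positions, with the following property. Each clause of $P'$
is mapped to a clause with the same sequence of predicates as some
clause of $P$, and with a subset of the arcs of that clause. The same
holds for $Q'$ and $Q$.
\end{definition}

A follower may use any function symbols. Each of its $N$-loops maps to
an $N$-loop of $(P,Q)$.

To treat input-consuming derivations as well, we let outputs be bound in
clause bodies, as in Flat GHC \cite{UM94}. The \emph{delayed form} $P^d$
replaces each output term $t$ of each head by a fresh variable $V$, and
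appends $\mathtt{copy}(t,V)$ to the body. It also has the unit clause
$\mathtt{copy}(X,X)$, with mode \texttt{copy(In,Out)} and no measured
position. This preserves (N1) and quasi recurrency. It also preserves
feedback-freeness. A \texttt{copy} atom is never threaded, and a path
through it corresponds to an original arc, so deleting the \texttt{copy}
nodes turns an $N$-loop of $(P^d,Q)$ into one of $(P,Q)$.

\subsection{Feedback Patterns}

We first give a finite certificate for feedback. A \emph{state} is a
predicate together with a linearly ordered subset of its ports, called
\emph{live}. A \emph{rule} is a clause of $P$, or $Q$, together with a
linearly ordered set of live ports, such that each live sink has an arc
from a smaller live source. Restricting this ordered set to the head
gives the state of the rule. Restricting it to a body atom gives the
\emph{successor} state of that atom. A body atom is \emph{driven} if it
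is threaded and the measured port of the head is live. Let $N_0$ be the
number of states.

\begin{definition}[Pattern]
An \emph{admissible graph} is a finite directed multigraph whose
vertices carry states, subject to two conditions.
\begin{itemize}
\item A vertex either carries a rule with its state, or has no live
output port and no outgoing edge. In the first case it has one outgoing
edge for each body atom, leading to a vertex that carries the successor
state of that atom.
\item Every edge on a cycle belongs to a driven atom.
\end{itemize}
A \emph{pattern} is an admissible graph in which all vertices are
reachable from a root carrying a rule of $Q$, and in which some state
has a live port.
\end{definition}

\begin{lemma}[Folding]\label{lem:fold}
If $(P,Q)$ has an $N_0$-loop, then it has a pattern.
\end{lemma}
\begin{proof}
Let $(T,C)$ be an $N_0$-loop. Declare live the ports fed by $C$. Order
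them by their distance from the output ports of $C$, breaking ties
arbitrarily. This gives every node a state, and it gives the root and
every expanded node a rule. Open nodes outside $C$ have no live output
port.

Call a node $v'$ \emph{repeating} if it has a proper ancestor $v$ with
the same state such that all edges from $v$ to $v'$ are driven. Each
member of $C$ ends a path of $N_0$ driven edges, and two nodes of this
path have the same state. So each member of $C$ lies at or below a
repeating node.

For each topmost repeating node $v'$, delete its subtree and redirect
its incoming edge to a corresponding ancestor $v$. This ancestor is not
deleted, and its measured port is live. No member of $C$ remains, and
all remaining nodes are reachable from the root.

Redirected edges are driven. Suppose that another edge, leading to $w$,
lies on a cycle. The cycle must leave the subtree of $w$ by an edge
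redirected from some $v'$ below $w$ to some $v$ above $w$. So the given
edge lies between $v$ and $v'$, and is driven.
\end{proof}

\begin{lemma}[Realization]\label{lem:real}
If $(P,Q)$ has a pattern, then it has a follower $(P',Q')$ such that
$P'$ is quasi recurrent with gauge $g(x)=x$, $P'\cup\{Q'\}$ has an
infinite weak derivation, and $(P')^d\cup\{Q'\}$ has an infinite
input-consuming derivation.
\end{lemma}
\begin{proof}
\emph{The program.}
Take one predicate for each non-root vertex of the pattern, and one
clause for each vertex with a rule. Each body atom calls the predicate
of the target of its edge. The clause of the root is $Q'$.

In each rule, choose for every live sink $b$ a smaller live source
$\pi(b)$ with an arc to $b$. Put distinct variables in all source
positions, and write $X_a$ for the variable in the first position of the
port $a$. Put $\suc(X_{\pi(b)})$ in the first position of each live sink
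$b$, and $0$ in all other sink positions. Finally, pair the first term
of each live measured port with a \emph{counter}:
\[
\begin{array}{ll}
\langle\suc(K),X_a\rangle
 &\text{at the port $a$ of the head, with $K$ fresh,}\\
\langle K,\suc(X_{\pi(b)})\rangle
 &\text{at the port $b$ of a body atom whose edge is on a cycle,}\\
\langle\suc(X_{\pi(b)}),\suc(X_{\pi(b)})\rangle
 &\text{at the port $b$ of any other body atom.}
\end{array}
\]
This is well defined. A live measured port has an incoming arc in some
rule, so it is nonempty. Both ends of an edge on a cycle have live
measured ports, since each of them starts a driven edge.

The result is single-producer. Its arcs are the arcs from $\pi(b)$ to
$b$ and the arcs created by $K$. The latter exist in $P$ because driven
atoms are threaded. So $(P',Q')$ follows $(P,Q)$.

Let the level of an atom be the size of the first component of its first
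measured argument if that argument is a pair, and $0$ otherwise. The
recursive calls of $P'$ correspond exactly to the edges on cycles, where
the counter changes from $\suc(K)$ to $K$. So $P'$ is quasi recurrent.

\medskip\noindent\emph{Traces.}
Consider a skeleton of $(P',Q')$, that is, a finite initial part of the
unfolding of the pattern. Two linear orders that agree on their common
elements have a common linear extension. Adding one expanded node at a
time, we obtain a linear order on all live ports that extends the order
of each rule. Hence iterating $\pi$ from a live port $b$ never repeats a
port. After some number $\lambda(b)$ of arcs it ends at a live output
port of an open node. We call this path the \emph{trace} of $b$. The
open node at its end has a rule, because it has a live output port.

\medskip\noindent\emph{The derivation.}
Always select an open node of least depth among those that have a rule.
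We show inductively that the step is possible and weak, and that the
following invariant holds. The outputs of open nodes are distinct
variables, and each live port $b$ holds, apart from its counter, the
value $\suc^{\lambda(b)}(Y)$ in its first position, where $Y$ is the
variable at the end of its trace.

Let $w$ be selected, at depth $d$. Its input matches that of the head as
soon as its counter, if it has one, begins with $\suc$. Suppose that
$m(w)$ is live. Let $u$ be the highest ancestor of $w$, possibly $w$
itself, such that all edges from $u$ to $w$ lie on cycles. Let $k$ be
the number of these edges. The counter at $u$ equals the value
$\suc^{\lambda(m(u))}(Y)$ of $m(u)$, and the counter at $w$ is this term
with $k$ symbols $\suc$ removed.

The trace of $m(u)$ joins an output port at depth at least $d$ to an
input port at depth $d-k$. Each arc changes the depth by at most one.
Moreover, some arc of the trace goes from an output port to an input
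port. Both ends of that arc are ports of body atoms of one clause, so it
does not change the depth. Therefore $\lambda(m(u))\ge k+1$, and the
input of $w$ matches.

It remains to bind the output variables of $w$. Those at ports that are
not live are bound to $0$. The equations for the others state that the
value of $b$ is $\suc$ applied to the value of $\pi(b)$. Since $\pi$ has
no cycle in the enlarged skeleton, these equations pass the occur check,
and solving them restores the invariant. The step is weak, because the
input matches and the outputs are distinct variables.

The derivation does not stop. If it did, its skeleton would be the whole
unfolding. It would then contain a live port, whose trace ends at an
open node with a rule.

In $(P')^d$, perform each step as follows. Match the input, and bind the
fresh output variables of the head to those of the caller. Then resolve
the new atoms $\mathtt{copy}(t,Y)$ one after another. Each $t$ is a
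non-variable term and the occur check succeeds, so $Y$ does not occur in
the current $t$. All these steps are input-consuming, and together they
give the same resolvent.
\end{proof}

\subsection{Characterizing Feedback-Free Dataflow}

\begin{theorem}\label{thm:exact}
For single-producer $P$ and $Q$, the following are equivalent.
\begin{itemize}
\item[(i)] $(P,Q)$ is feedback-free.
\item[(ii)] For every follower $(P',Q')$ with $P'$ quasi recurrent, all
weak derivations of $P'\cup\{Q'\}$ are finite.
\item[(iii)] For every such follower, all input-consuming derivations of
$(P')^d\cup\{Q'\}$ are finite.
\item[(iv)] $(P,Q)$ has no pattern.
\item[(v)] $(P,Q)$ has no $N_0$-loop.
\end{itemize}
\end{theorem}
\begin{proof}
Feedback-freeness passes to followers and to delayed forms. So (i)
implies (ii) and (iii) by Theorem~\ref{thm:bound}. Each of (ii) and
(iii) implies (iv) by Lemma~\ref{lem:real}. Lemma~\ref{lem:fold} shows
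that (iv) implies (v), and (v) implies (i) by definition.
\end{proof}

Thus every single-producer dataflow falls on one side of a dichotomy.
Either some quasi recurrent follower with gauge $g(x)=x$ has an infinite
weak derivation, or every quasi recurrent follower obeys the bound of
Theorem~\ref{thm:bound}.

\subsection{Deciding the Condition}

An attribute grammar is \emph{circular} if the attribute dependencies of
some parse tree contain a cycle. We use the known fact that deciding
circularity is EXPTIME-complete \cite{JOR75,Wu04}.

\begin{theorem}\label{thm:decide}
Feedback-freeness of a single-producer pair $(P,Q)$ is decidable in time
$2^{O(k\log k)}(\sz{P}+\sz{Q})^{O(1)}$, where $k$ is the largest number
of ports in a clause or in $Q$. The problem is EXPTIME-complete, even
for programs that are quasi recurrent by term size.
\end{theorem}
\begin{proof}
\emph{Upper bound.}
Each clause has at most $(k+1)^k$ rules. We list them, together with the
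states that occur in them. Call a state \emph{viable} if it occurs in an
admissible graph. We compute the viable states by the usual nested
fixpoint for co-B\"uchi games.

Put $W_0=\emptyset$. Let $W_{i+1}$ be the largest set $Y$ such that
every state in $Y$ either has no live output port, or has a rule in
which each body atom has its successor in $W_i$, or is driven and has
its successor in $Y$. The sets $W_i$ increase. Their union $W$ is
computable in time polynomial in the size of the list.

For each state in $W$, choose its witness at the first stage at which it
appears. In the resulting graph, stages do not increase along edges, and
they decrease along edges that are not driven. So the graph is
admissible. Conversely, take any admissible graph and process its
strongly connected components from the bottom up. If the states below a
component lie in $W_i$, then the states of the component satisfy the
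condition on $Y$, and so lie in $W_{i+1}$. Thus $W$ is the set of viable
states in the list.

A pattern exists if and only if a state with a live port can be reached
from $Q$ by a sequence of rules all of whose successors are viable.
Necessity is immediate. For sufficiency, attach disjoint admissible
graphs to the end and to the side branches of the sequence, and discard
unreachable vertices. This is a reachability test, and
Theorem~\ref{thm:exact} completes the algorithm.

\medskip\noindent\emph{Lower bound.}
Take an attribute grammar. We may assume that it has no useless
nonterminals, that terminals have no attributes, and that the start
symbol $S$ has no inherited attributes.

For each nonterminal $A$, introduce a predicate $p_A$. It has one
measured position, an unmeasured input for each inherited attribute, and
an output for each synthesized attribute. Represent the attribute
occurrences of a production by distinct variables. A production with
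left side $A_0$ and right-side nonterminals $A_1,\ldots,A_n$ becomes
\[
p_{A_0}(\suc(K),\ldots)\leftarrow
p_{A_1}(K,\ldots),\ldots,p_{A_n}(K,\ldots),\ \mathbf{E}.
\]
Here $\mathbf{E}$ has an atom $h([Y_1,\ldots,Y_j],Y)$ for each semantic
equation that defines $Y$ from $Y_1,\ldots,Y_j$. The first position of
$h$ is measured and the second is output. Add the clause
$h(\suc(X),\suc(Y))\leftarrow h(X,Y)$, and let $Q=p_S(0,\mathbf{z})$
with distinct variables $\mathbf{z}$. The pair is single-producer, and
the program is quasi recurrent by the size of the measured argument.

In a skeleton, no measured port of a $p_A$ is reachable from an output
port. Each instance of a semantic equation gives a chain of $h$-nodes.
Inside such a chain, arcs lead downward between inputs and upward
between outputs. The end of one chain feeds the inputs of another, or of
the same chain, exactly when the second equation uses the attribute
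defined by the first.

Hence the set $C$ of any $N$-loop consists of ends of chains and yields
a cycle of attribute dependencies. The partial parse tree can be
completed, so the grammar is circular. Conversely, given a parse tree
with a cycle, expand the $h$-nodes of that cycle $N$ times. This gives
an $N$-loop for every $N$. So $(P,Q)$ is feedback-free if and only if
the grammar is not circular.
\end{proof}

\section{Applicability}\label{sec:app}

The following test often makes the decision procedure unnecessary.

\begin{lemma}\label{lem:layers}
Suppose that the ports of the predicates can be numbered so that numbers
do not decrease along arcs of $P$ or $Q$, and the measured port of each
predicate has a smaller number than its output ports. Then $(P,Q)$ has
no $1$-loop.
\end{lemma}
\begin{proof}
In a nonempty set $C$ of open nodes, choose $v$ whose measured port has
the least number. All output ports of $C$ have larger numbers, so $C$
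does not feed $m(v)$.
\end{proof}

\begin{example}
Complete \texttt{ALIGN} as follows.
\begin{verbatim}
   mode len(In,Out).  mode max(In,In,Out).  mode pad(In,In,Out).

   len([],0).
   len([X|Xs],s(N)) <- len(Xs,N).
   max(0,Y,Y).
   max(s(X),0,s(X)).
   max(s(X),s(Y),s(Z)) <- max(X,Y,Z).
   pad(0,R,R).
   pad(s(N),[X|Xs],[X|Ys]) <- pad(N,Xs,Ys).
   pad(s(N),[],[blank|Ys]) <- pad(N,[],Ys).
\end{verbatim}
Measure the first argument of each predicate by its size. The program is
single-producer and quasi recurrent. In these modes, no permutation of
body atoms makes it nicely-moded. The numbering
\begin{verbatim}
   align(0,3)  rows(0,2,3,2)  len(0,1)  max(1,2,2)  pad(2,2,3)
\end{verbatim}
satisfies Lemma~\ref{lem:layers}. So all weak derivations of
$\mathtt{align}(t,X)$ are finite, for every term $t$ not containing $X$.
\end{example}

\begin{example}
A recursive predicate may even feed its own measured argument. Take the
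clauses of \texttt{len} and
\begin{verbatim}
   mode p(In,In,Out).
   p(s(X),A,Y) <- len(A,Y), p(X,A,Z).
\end{verbatim}
with the first argument measured, and the query
\texttt{p(s(Y),[a,b],Y)}. No numbering as in Lemma~\ref{lem:layers}
exists. Still, there is no $1$-loop. The measured ports of
\texttt{len}-nodes are not reachable from output ports, so $C$ would
consist of recursive calls of \texttt{p}. Their outputs have no outgoing
arcs.
\end{example}

\begin{example}\label{ex:two}
Condition (N1) cannot simply be omitted from Theorem~\ref{thm:bound}.
The program
\begin{verbatim}
   mode p(In).              mode r(In).      mode w(Out).
   p(s(X)) <- r(X), p(X).   r(X) <- w(X).    w(s(Y)).
\end{verbatim}
is quasi recurrent, and no arc leaves an output port. Nevertheless
\texttt{p(s(X))} reduces to a variant of itself in three input-consuming
steps. The first clause is nicely-moded, and the last two form an input
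terminating program $R$. So a modular theorem also needs a mode
condition on $R$. Nice-modedness of $R$ is used in the proof of
\cite[Theorem~24]{BER02}, although the statement in the arXiv version
does not list it.
\end{example}

\section{Conclusion and Related Works}\label{sec:concl}

For single-producer programs, feedback-freeness is the exact dataflow
condition under which quasi recurrency ensures that weak derivations
terminate. It is decidable, and it yields a bound on derivation lengths
that is optimal in the sense of Theorem~\ref{thm:lower}. The necessity
result concerns all programs with a given dataflow, not each program
individually. For input-consuming derivations we have proved it only
with delayed outputs. Programs with several producers for one variable
are not covered.

The closest work is that of Bossi, Etalle and Rossi \cite{BER02}, from
which we take quasi recurrency. Their proof reorders a derivation from
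left to right and then applies an induction on predicates and levels.
Ours replaces that order by one found from the dataflow of the given
derivation.

Together with Smaus, they later characterized input termination of
simply-moded programs by level mappings and models \cite{BERS04}; see
also the survey \cite{PRS02}. Smaus \cite{Sma04} gave exact criteria
under further restrictions on the selection rule. These methods handle
programs such as quicksort, which are not quasi recurrent, and our
results do not subsume them. In turn, simply-modedness excludes circular
bodies. We know of no length bound or classification of dataflow in
this line of work, nor in the transformational approach to GHC programs
of Krishna Rao, Kapur and Shyamasundar \cite{KKS97}.

A resemblance between input-recursive programs and primitive recursive
functions is remarked in \cite{BER02}. The link between nesting depth
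and growth rate goes back to Meyer and Ritchie \cite{MR67}. The nearest
analogue of our bound is due to Moser and Schnabl \cite{MS11}. They show
that termination proofs of rewrite systems by dependency graphs give
bounds that are primitive recursive in those of the base technique. The
counting of runs in Theorem~\ref{thm:bound} is a standard estimate for
lexicographic descent. The additional difficulty here is that the level
of a call can grow as a result of the call's own execution.

Dependency graphs on trees come from Knuth's attribute grammars
\cite{Knu68}, and were brought to logic programming by Deransart and
Ma\l uszy\'nski \cite{DM85}. Krishnan and Van Wyk \cite{KVW14} combine a
circularity test with a termination argument for higher-order attribute
grammars, obtaining a sound but incomplete analysis. Our threaded paths
are modelled on the threads of size-change termination \cite{LJB01}, as
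is the idea of seeking a criterion that is exact for a finite
abstraction. The count of symbols along a trace in
Lemma~\ref{lem:real} is in the spirit of Wadge's cycle sum test
\cite{Wad81}.

\begin{thebibliography}{99}

\bibitem{Apt97}
K.~R. Apt.
\emph{From Logic Programming to Prolog}. Prentice Hall, 1997.

\bibitem{Bir84}
R.~S. Bird.
Using circular programs to eliminate multiple traversals of data.
\emph{Acta Informatica} 21, 1984.

\bibitem{BER02}
A.~Bossi, S.~Etalle and S.~Rossi.
Properties of input-consuming derivations.
\emph{Theory and Practice of Logic Programming} 2(2), 2002.
Numbering follows arXiv:cs/0101023.

\bibitem{BERS04}
A.~Bossi, S.~Etalle, S.~Rossi and J.-G. Smaus.
Termination of simply moded logic programs with dynamic scheduling.
\emph{ACM Transactions on Computational Logic} 5(3), 2004.
See also arXiv:cs/0101022.

\bibitem{DM85}
P.~Deransart and J.~Ma\l uszy\'nski.
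Relating logic programs and attribute grammars.
\emph{Journal of Logic Programming} 2(2), 1985.

\bibitem{JOR75}
M.~Jazayeri, W.~F. Ogden and W.~C. Rounds.
The intrinsically exponential complexity of the circularity problem for
attribute grammars.
\emph{Communications of the ACM} 18(12), 1975.

\bibitem{KKS97}
M.~R.~K. Krishna Rao, D.~Kapur and R.~K. Shyamasundar.
Proving termination of GHC programs.
\emph{New Generation Computing} 15, 1997.

\bibitem{KVW14}
L.~Krishnan and E.~Van Wyk.
Monolithic and modular termination analyses for higher-order attribute
grammars.
\emph{Science of Computer Programming} 96, 2014.

\bibitem{LJB01}
C.~S. Lee, N.~D. Jones and A.~M. Ben-Amram.
The size-change principle for program termination.
In \emph{Proc.\ POPL}, 2001.

\bibitem{MR67}
A.~R. Meyer and D.~M. Ritchie.
The complexity of loop programs.
In \emph{Proc.\ 22nd ACM National Conference}, 1967.

\bibitem{MS11}
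G.~Moser and A.~Schnabl.
The derivational complexity induced by the dependency pair method.
\emph{Logical Methods in Computer Science} 7(3), 2011.

\bibitem{Nai92}
L.~Naish.
Coroutining and the construction of terminating logic programs.
Technical Report 92/5, University of Melbourne, 1992.

\bibitem{PRS02}
D.~Pedreschi, S.~Ruggieri and J.-G. Smaus.
Classes of terminating logic programs.
\emph{Theory and Practice of Logic Programming} 2(3), 2002.

\bibitem{Sma99}
J.-G. Smaus.
Proving termination of input-consuming logic programs.
In \emph{Proc.\ ICLP}, 1999.

\bibitem{Sma04}
J.-G. Smaus.
Termination of logic programs using various dynamic selection rules.
Technical Report 203, Universit\"at Freiburg, 2004.

\bibitem{UM94}
K.~Ueda and M.~Morita.
Moded Flat GHC and its message-oriented implementation technique.
\emph{New Generation Computing} 13(1), 1994.

\bibitem{Wad81}
W.~W. Wadge.
An extensional treatment of dataflow deadlock.
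\emph{Theoretical Computer Science} 13, 1981.

\bibitem{Wu04}
P.-C. Wu.
On exponential-time completeness of the circularity problem for
attribute grammars.
\emph{ACM Transactions on Programming Languages and Systems} 26(1),
2004.

\end{thebibliography}
\end{document}
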